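# Even and Odd Degrees in a Conjugate Gradient Stopping Criterion for High-Order Finite Element Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the criterion of Guo, de Sturler and Warburton, which stops the conjugate gradient algorithm when the residual is small compared with its element and jump parts. We fix a Poisson problem on a square, refine the mesh, and ask whether the stopped iterate keeps the accuracy of the finite element solution. The iteration starts from zero in exact arithmetic, with no preconditioner, Jacobi, or a diagonally shifted complete Cholesky factorization. For smooth nonpolynomial solutions satisfying a mild corner condition, uniform square meshes, and a small fixed tolerance, the accuracy is kept if and only if the polynomial degree is even. For odd degree, the error exceeds the discretization error by a factor of at least $h^{-1/2+o(1)}$. The same loss occurs for every degree if the element widths alternate, or if the mesh is uniform and the load is $f=1$. The main tool is a bound on the number of small Ritz values. For these problems it also shows that the Gauss–Radau error bound is accurate up to a power of $|\log h|$, down to errors of any fixed order in $h$.

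## 1. Introduction

An iterative solver for a finite element system should run until the algebraic error is comparable to the discretization error. For the conjugate gradient algorithm (CG), the usual criteria estimate the energy norm of the algebraic error, often at the price of extra iterations [1, 10].

Guo, de Sturler and Warburton [9] proposed a cheaper test. They split the residual as $r_k=R_k+F_k$, where $R_k$ collects the element residuals and $F_k$ the jumps of the normal derivative, and they stop when
$$\|r_k\|\le\tau\,(\|R_k\|+\|F_k\|).$$
Their reliability bound contains the factor $N^{2+\varepsilon}/h$, where $N$ is the degree and $h$ the mesh size. On the basis of experiments, they report performance independent of both. All their two-dimensional experiments use even degrees.

We ask at which order the stopped iterate converges when the problem is fixed and the mesh is refined. It is well known that the Euclidean residual can be a poor guide to the error [5], and the two histories can even be prescribed together by choosing the linear system [12]. Such examples do not settle the question for a given boundary value problem. The difficulty is that the error might collapse in the very step at which the test is first passed. Rüde [15] documents collapses of this kind in one dimension. To exclude them we need a lower bound on the error after step $k$ in terms of the residuals before it. Meurant and Tichý [13] proved a simple upper bound from the residual history, closely related to the Gauss–Radau bound, and showed in [14] how both can lose accuracy.

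We make two contributions. Firstly, we show that CG has at most $5\mathcal L\sqrt\Lambda$ Ritz values below $\Lambda\lambda_{\min}$, where $\mathcal L$ is essentially the logarithm of the error reduction so far. This is the eigenvalue count of a one-dimensional problem, and a two-dimensional solution usually excites many more eigenvalues. When it does, we obtain a converse to the Meurant–Tichý bound. For a class of preconditioners equivalent to the identity, the algebraic error at termination is then at least $h^{-1/2+o(1)}$ times the limiting value of the indicator. The exponent $1/2$ is optimal for that class.

Secondly, we estimate this limiting value on tensor product meshes. For smooth solutions, even degree and uniform meshes, it is one order smaller than the discretization error. This compensates for the factor $1/h$ in the reliability bound. In the other cases we study there is no such gain, and the criterion stops too early. The different roles of jumps for even and odd degree go back to Babuška and Yu [2, 17]. Their effect on the stopping of CG appears to be new.

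Section 2 sets up the problem. Section 3 proves the lower bounds for CG, and Section 4 applies them to two test problems. Section 5 lists what remains open. The estimates of the jump vector are in Appendix A.

We write $\|\cdot\|$ for the Euclidean, spectral or $L^2$ norm. Constants $c,C>0$, and those implicit in $\simeq$, are independent of $h$ and of the iteration index. They may depend on the problem, on $N$ and on $\tau$, all of which are fixed. Arithmetic is exact.

## 2. Formulation

Let $\Omega\subset\mathbb R^2$ be a convex polygon and $f\in L^2(\Omega)$. Let $u\in H_0^1(\Omega)$ solve $-\Delta u=f$. Put $a(v,w)=(\nabla v,\nabla w)$ and $\|v\|_E=\|\nabla v\|$.

Let $V_h\subset H_0^1(\Omega)$ be the Lagrange space of degree $N\ge1$ on a quasi-uniform mesh of triangles or parallelograms. Its nodal basis $\phi_1,\dots,\phi_{N_s}$ comes from fixed reference nodes, which on the square are the Gauss–Legendre–Lobatto (GLL) nodes. We identify functions in $V_h$ with their coefficient vectors. The Galerkin solution satisfies $Au_h=b$, and
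$$N_s\simeq h^{-2},\qquad \lambda_i(A)\simeq ih^2\quad(1\le i\le N_s),\qquad \|b\|\le Ch. \tag{2.1}$$
These standard bounds use that the mass matrix is equivalent to $h^2I$. The eigenvalue bounds follow from the min–max principle, with Weyl's law below and disjointly supported test functions above.

### 2.1. The stopping criterion

For $w\in V_h$, integration by parts splits the residual $r(w)=b-Aw$ into $R(w)+F(w)$, where
$$R(w)_n=\sum_K(f+\Delta w,\phi_n)_K,\qquad F(w)_n=-\sum_\ell([\partial_{\mathbf n}w],\phi_n)_\ell .$$
The sums run over elements and interior edges, and $[\partial_{\mathbf n}w]$ is the sum of the two outward normal derivatives. With $0<\tau<1$, the criterion of [9] is
$$\|r(w)\|\le\tau\,\eta_{\rm RF}(w),\qquad \eta_{\rm RF}(w)=\|R(w)\|+\|F(w)\|. \tag{2.2}$$
Let $u_h^{k^*}$ be the first iterate that satisfies (2.2). As in [9], its *quality ratio* is
$$Q_h=\frac{\|u-u_h^{k^*}\|_E}{\|u-u_h\|_E}=\Big(1+\frac{\|u_h-u_h^{k^*}\|_E^2}{\|u-u_h\|_E^2}\Big)^{1/2}.$$
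The limiting value of the indicator is $\eta_*=\eta_{\rm RF}(u_h)=2\|F(u_h)\|$.

Lemma A.1 gives a constant $C_0$ with $\|F(v)\|\le C_0\|Av\|$ on $V_h$. In particular $\eta_*\le Ch$. Set $\tau_0=1/(1+2C_0)$. Since $F$ is linear and $R=r-F$, we have $|\eta_{\rm RF}(w)-\eta_*|\le\|r(w)\|/\tau_0$. Hence
$$\|r(w)\|>\frac{\tau\eta_*}{1+\tau/\tau_0}\quad\text{if (2.2) fails,} \tag{2.3}$$
$$\|r(w)\|\le\frac{\tau\eta_*}{1-\tau/\tau_0}\quad\text{if (2.2) holds and }\tau<\tau_0. \tag{2.4}$$

### 2.2. Identities for the conjugate gradient algorithm

Let $u_h^j$ be the CG iterates with a symmetric positive definite preconditioner $P$, and let $r_j=r(u_h^j)$. Put
$$e_j=u_h-u_h^j,\qquad E_j=e_j^TAe_j,\qquad l_j=E_j-E_{j+1},$$
$$\rho_j=r_j^TP^{-1}r_j,\qquad S_j=\sum_{i\le j}\rho_i^{-1}.$$
For $0<\mu\le\lambda_{\min}(P^{-1}A)$ and $r_j\neq0$, the bound of Meurant and Tichý [13, Theorem 1 and (12)] reads
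$$E_j\le(\mu S_j)^{-1}. \tag{2.5}$$
The Gauss–Radau bound with node $\mu$ lies between the two sides [13].

For $P=I$ we use the following classical facts [10]. The residuals are orthogonal, the steps $u_h^{j+1}-u_h^j$ are $A$-orthogonal with squared $A$-norms $l_j$, and
$$u_h^{j+1}-u_h^j=l_j\sum_{i\le j}r_i/\rho_i. \tag{2.6}$$

## 3. Lower bounds on the algebraic error

### 3.1. Small Ritz values

In this subsection $A$ and $P$ are arbitrary symmetric positive definite matrices. Fix $k\ge1$ with $r_{k-1}\ne0$, and put
$$\mathcal L_k=1+\log(E_0/E_{k-1}).$$

**Lemma 3.1.** *For every $\Lambda\ge1$, at most $5\mathcal L_k\sqrt\Lambda$ of the $k$ Ritz values of $P^{-1}A$ at step $k$ are smaller than $\Lambda\mu$.*

The proof treats CG as a string with masses $1/\rho_j$ at the positions $E_j$. From this viewpoint (2.5) is an inequality of Kac and Krein [11]. We partition the string in the manner of Birman and Solomyak [4].

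*Proof.* After symmetric preconditioning and scaling, we may assume $P=I$ and $\mu=E_0=1$. Let CG terminate at step $n$. The vectors $l_j^{-1/2}A^{1/2}(u_h^{j+1}-u_h^j)$, $0\le j<n$, form an orthonormal basis of an $A$-invariant subspace. By (2.6), $A^{-1}$ and $A^{1/2}e_0$ are represented in this basis by
$$H_{ij}=\sqrt{l_il_j}\,S_{\min(i,j)},\qquad y_j=\sqrt{l_j}. \tag{3.1}$$
The eigenvalues of the leading $k\times k$ block $H_k$ are the reciprocals of the Ritz values. Moreover,
$$z^TH_kz=\sum_{j<k}Z_j^2/\rho_j,\qquad Z_j=\sum_{j\le i<k}\sqrt{l_i}\,z_i.$$

Summation by parts and (2.5) give
$$\sum_{i<k}\frac{E_i}{\rho_i}=S_{k-1}E_{k-1}+\sum_{i<k-1}l_iS_i\le1+\sum_{i<k-1}\frac{l_i}{E_i}\le\mathcal L_k.$$
Thus the increasing sequence $t_j=\log(1/E_j)+\sum_{i\le j}E_i/\rho_i$, $j<k$, lies in $[0,2\mathcal L_k]$. Put $\beta=(2\Lambda)^{-1/2}$ and group the indices by the value of $\lfloor t_j/\beta\rfloor$. There are at most $3\mathcal L_k/\beta\le5\mathcal L_k\sqrt\Lambda$ groups.

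For each group $\{j_0,\dots,j_1\}$ impose the condition $Z_{j_0}=0$. For $j_0<j\le j_1$, the Cauchy–Schwarz inequality then gives
$$Z_j^2\le(E_{j_0}-E_j)\sum_{i=j_0}^{j_1}z_i^2\le(e^\beta-1)E_j\sum_{i=j_0}^{j_1}z_i^2.$$
Also $e^\beta-1\le2\beta$ and $\sum_{j_0<j\le j_1}E_j/\rho_j\le\beta$. Therefore $z^TH_kz\le2\beta^2\|z\|^2=\|z\|^2/\Lambda$ on a subspace of codimension at most $5\mathcal L_k\sqrt\Lambda$. The min–max principle completes the proof. ∎

Let $\nu$ be the spectral probability measure of $\mu A^{-1}P$ at $e_0/\sqrt{E_0}$, taken in the $A$-inner product.

**Theorem 3.2.** *Let $\Lambda\ge1$ and $g>0$. Suppose there are more than $5\mathcal L_k\sqrt\Lambda$ compact intervals, each of $\nu$-mass at least $g^2$, whose open $g$-neighborhoods are disjoint subsets of $(1/\Lambda,\infty)$. Then*
$$\sqrt{E_k}\ge\frac g2\min\Big\{\sqrt{E_0},\ \frac{g}{\sqrt{2\mu S_{k-1}}}\Big\}.$$

*Proof.* Keep the normalization above. Let $B$ be the block of $H$ below $H_k$, which by (3.1) has rank at most one. For $i<k$ and $E_{i+1}<t\le E_i$, (2.5) gives $S_i\le\min\{S_{k-1},1/t\}$. Hence
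$$\|B\|^2=E_k\sum_{i<k}l_iS_i^2\le E_k\int_0^\infty\min\{S_{k-1},1/t\}^2\,dt=2S_{k-1}E_k.$$

By Lemma 3.1, one of the intervals, say $[t-d,t+d]$, has distance at least $g$ from the spectrum of $H_k$. Let $\Pi$ be the spectral projector of $H$ for this interval, and let $X$ consist of its first $k$ columns. We argue as in the $\sin\Theta$ theorem [6]. We have
$$(H-t)X-X(H_k-t)=\Pi\begin{pmatrix}0\\B\end{pmatrix}.$$
Here $\|(H-t)X\|\le d\|X\|$ and $\|X(H_k-t)\|\ge(d+g)\|X\|$, so $\|X\|\le\|B\|/g$.

The unit vector $y$ satisfies $\sum_{j\ge k}y_j^2=E_k$. Consequently
$$g\le\|\Pi y\|\le\frac{\sqrt{2S_{k-1}E_k}}{g}+\sqrt{E_k}.$$
One of the last two terms is at least $g/2$. ∎

### 3.2. The error at termination

We return to the finite element system. The first assumption concerns the solver.

**Assumption 3.3.** We have $cI\le P\le CI$. There are an exponent $0<\sigma\le1$ and a weight $c\le\varrho(x)\le C$, both independent of $h$, such that
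$$|h^2v^TPv-(\varrho v,v)|\le Ch^\sigma\|v\|_E^2\quad(v\in V_h),\qquad\|u_h^0\|_E\le Ch^\sigma.$$

The second says that $u$ excites more eigenvalues than a one-dimensional problem has.

**Assumption 3.4.** There are $\alpha>1/2$ and $p\ge1$ with the following property. For all large $\Lambda$, the Dirichlet problem $-\Delta\psi=\lambda\varrho\psi$ has at least $\Lambda^\alpha$ eigenvalues $\lambda\le\Lambda$ at mutual distances at least $\Lambda^{-p}$, each with an eigenfunction satisfying $\|\psi\|_E=1$ and $|a(u,\psi)|\ge\Lambda^{-p}$.

Both are verified for the test problems in Section 4. By (2.1), we can take $\mu=\mu_0h^2$ with a fixed $\mu_0\in(0,1]$.

**Proposition 3.5.** *Under Assumptions 3.3 and 3.4, for every $\gamma>0$ there is $q$ such that, for small $h$ and all $k\ge1$ with $E_{k-1}\ge h^\gamma$,*
$$\sqrt{E_k}\ge|\log h|^{-q}\min\{1,(\mu S_{k-1})^{-1/2}\}.$$

*Proof.* Give $H_0^1(\Omega)$ the energy inner product, and define $G$ by $a(Gv,w)=(\varrho v,w)$. Let $G_h=h^2A^{-1}P$ on $V_h$ and $G_h=0$ on its orthogonal complement. Both operators are self-adjoint. If $v_h$ is the Galerkin projection of $v$, then
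$$a((G-G_h)v,v)=(\varrho v,v)-h^2v_h^TPv_h.$$
The Aubin–Nitsche estimate $\|v-v_h\|_{L^2}\le Ch\|v\|_E$ and Assumption 3.3 give $\|G-G_h\|\le Ch^\sigma$. We also have $\|u-e_0\|_E\le Ch^\sigma$. Hence $E_0\simeq1$ and $\mathcal L_k\le C|\log h|$.

Choose $\Lambda$ with $\Lambda^{\alpha-1/2}=|\log h|^2$, and put $g=\Lambda^{-p-3}$. For each eigenpair $(\lambda,\psi)$ in Assumption 3.4, take the interval of radius $g$ about $\mu_0/\lambda$. Let $\Pi$ be the corresponding spectral projector of $\mu_0G_h$. Since $G\psi=\psi/\lambda$, we have $\|\psi-\Pi\psi\|_E\le Ch^\sigma/g$. For small $h$,
$$\|\Pi e_0\|_E\ge|a(e_0,\Pi\psi)|\ge\Lambda^{-p}-Ch^\sigma/g\ge g\sqrt{E_0}.$$

The centers are at least $\mu_0\Lambda^{-p-2}$ apart. So the $g$-neighborhoods are disjoint and lie in $(1/\Lambda',\infty)$, where $\Lambda'=2\Lambda/\mu_0$. Their number is at least $|\log h|^2\sqrt\Lambda>5\mathcal L_k\sqrt{\Lambda'}$. Theorem 3.2 applies, and $1/g$ is a power of $|\log h|$. ∎

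For a zero initial guess, $(\mu S_{k-1})^{-1/2}\le C\|b\|/h\le C$. Under the hypotheses of the proposition we therefore have
$$c\,|\log h|^{-q}(\mu S_k)^{-1/2}\le\|u_h-u_h^k\|_E\le(\mu S_k)^{-1/2}. \tag{3.2}$$
Thus the Meurant–Tichý and Gauss–Radau bounds are accurate up to a power of $|\log h|$.

**Theorem 3.6.** *Let Assumptions 3.3 and 3.4 hold, and let $\eta_*\ge h^\gamma$ for some $\gamma>0$. For every fixed $\tau\in(0,1)$ there is $q$ such that, for small $h$,*
$$\|u_h-u_h^{k^*}\|_E\ge h^{-1/2}|\log h|^{-q}\,\eta_*.$$

*Proof.* If $k^*=0$, this follows from $E_0\simeq1$ and $\eta_*\le Ch$. Otherwise (2.1) and (2.3) give $\rho_j\ge c\eta_*^2$ and $E_j\ge c\eta_*^2\ge ch^{2\gamma}$ for all $j<k^*$.

The condition number of $P^{-1}A$ is $O(h^{-2})$, so the Chebyshev bound for CG gives $E_j\le4e^{-chj}E_0$. It follows that
$$k^*\le Ch^{-1}|\log h|,\qquad \mu S_{k^*-1}\le Ch^2k^*\eta_*^{-2}\le Ch|\log h|\,\eta_*^{-2}. \tag{3.3}$$
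Apply Proposition 3.5 with $k=k^*$, and note that $h^{-1/2}\eta_*\to0$. ∎

### 3.3. Sharpness of the exponent

**Theorem 3.7.** *Suppose that Assumption 3.3 holds for $P=I$, that $\tau<\tau_0$, and that $\eta_*\ge h^\gamma$ for some $\gamma>0$. For every $0<\varepsilon<1/10$ there are preconditioners and initial guesses satisfying Assumption 3.3, with the same weight, for which*
$$\|u_h-u_h^{k^*}\|_E\le Ch^{-1/2-3\varepsilon}\eta_*.$$

We use the Markov inequality of Benko, Erdélyi and Szabados [3]. If $\varphi(t)$ is a real linear combination of $e^{\vartheta_1t},\dots,e^{\vartheta_nt}$ with distinct real exponents, then
$$\max_{[0,k]}|\varphi'|\le\Big(11\sum_i|\vartheta_i|+\frac{128n^2}{k}\Big)\max_{[0,k]}|\varphi|. \tag{3.4}$$

*Proof. Step 1: the solver.* Let $\xi_i$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_i$. Put $\delta=h^{2-2\varepsilon}$ and $m=\lceil h^{-1-\varepsilon}\rceil$. Let $n_0\simeq h^{-2\varepsilon}$ be the number of $\lambda_i\le\delta$. For $1\le j\le m$ set
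$$t_j=\delta+(1-\delta)\sin^2\frac{(2j-1)\pi}{4m},\qquad i_j=n_0+j+\Big\lfloor\frac{N_sj^2}{2m^2}\Big\rfloor.$$
For small $h$ the indices $i_j$ are distinct and at most $N_s$. Since $jh^2\simeq j\sqrt\delta/m\le\delta+j^2/m^2$, (2.1) gives
$$\lambda_{i_j}\simeq\delta+j^2/m^2\simeq t_j,\qquad \frac1m\sum_j\frac1{t_j}\le C\delta^{-1/2}.$$

Let $P\xi_{i_j}=(\lambda_{i_j}/t_j)\xi_{i_j}$, and let $P$ fix the other eigenvectors. Then $P$ is equivalent to $I$, and $h^2|v^T(P-I)v|\le Ch^{2\varepsilon}\|v\|_E^2$.

Choose $u_h^0$ so that $P^{-1/2}r_0$ has component $\xi_i^Tb$ along $\xi_i$ for $i\le n_0$, component $(h/m)^{1/2}$ along each $\xi_{i_j}$, and no others. Then
$$\|u_h^0\|_E\le\|b\|\delta^{-1/2}+C(h\delta^{-1/2})^{1/2}\le Ch^{\varepsilon/2}.$$
So Assumption 3.3 holds.

*Step 2: the residual polynomial.* The spectral measure of $P^{-1/2}AP^{-1/2}$ at $P^{-1/2}r_0$ is $\omega=\omega_0+h\omega_1$. Here $\omega_0$ has at most $n_0$ atoms in $[ch^2,\delta]$ and mass at most $Ch^2$. The measure $\omega_1$ is the uniform probability measure on the $t_j$.

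Write $\lambda=\delta+(1-\delta)\sin^2(\vartheta/2)$. The polynomials $T_0=1$ and $T_j(\lambda)=\sqrt2\cos j\vartheta$, $1\le j<m$, are orthonormal for $\omega_1$. On $[0,\delta]$ they take the form $T_j=\sqrt2\cosh j\zeta(\lambda)$ for $j\geq1$, with $0\le\zeta\le C\sqrt\delta$.

For $k<m$, let $\mathcal R=\sum_{j\le k}c_jT_j$ be the CG residual polynomial, and put $\varphi_j=\int\mathcal RT_j\,d\omega_0$. Then $\rho_k=\int\mathcal R^2d\omega\ge hc_k^2$. Orthogonality gives $\varphi_j=-hc_j$ for $j<k$. Therefore
$$Y:=\int\mathcal R^2d\omega_0+h\sum_{j<k}c_j^2=c_k\varphi_k.$$

We claim that $\varphi_k^2\le Ch^{2-5\varepsilon}Y$. If $k\le\delta^{-1/2}$, then $T_k$ is bounded on $[0,\delta]$, and the claim follows from the Cauchy–Schwarz inequality.

If $k>\delta^{-1/2}$, apply (3.4) to $\varphi(t)=\int\mathcal R\cosh(t\zeta)\,d\omega_0$. The factor in (3.4) is at most $Ch^{1-5\varepsilon}$. So $|\varphi|$ is at least half its maximum on a subinterval of $[0,k]$ of length $ch^{-1+5\varepsilon}$. Summing over the integers in that subinterval proves the claim:
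$$\varphi_k^2\le Ch^{1-5\varepsilon}\sum_{j<k}\varphi_j^2\le Ch^{2-5\varepsilon}Y.$$

*Step 3: the error.* The claim yields $Y\le Ch^{2-5\varepsilon}c_k^2\le Ch^{1-5\varepsilon}\rho_k$. Separating the term $c_kT_k$ in the integral over $\omega_1$, we obtain
$$E_k=\int\frac{\mathcal R^2}{\lambda}\,d\omega\le Ch^{-2}Y+Chc_k^2\delta^{-1/2}\le Ch^{-1-5\varepsilon}\rho_k.$$
The bound on $k^*$ in (3.3) does not use Assumption 3.4, and it gives $k^*<m$. Now take $k=k^*$ and apply (2.4). ∎

## 4. Test problems

The problems in this section are treated analytically. Let $\Omega=(0,1)^2$, fix $0\le\theta<1$, and let $1/(2h)$ be an integer. Divide each axis into intervals of alternating lengths $(1+\theta)h$ and $(1-\theta)h$, and use $\mathbb Q_N$ elements on the product mesh. The mesh is uniform when $\theta=0$.

We start CG from zero with one of
$$P=I,\qquad P=\operatorname{diag}A,\qquad P=A+s\operatorname{diag}A\quad(s>0\text{ fixed}). \tag{4.1}$$
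The last choice is a diagonally shifted Cholesky preconditioner, as used in [9], with no entries dropped. For smooth solutions we use the corner condition
$$\partial_x^{2i}\partial_y^{2j}u\ne0\quad\text{at some corner of }\Omega,\text{ for some }i,j\ge0. \tag{4.2}$$

**Lemma 4.1.** *The solvers (4.1) satisfy Assumption 3.3 with a constant weight. Assumption 3.4 holds if $f=1$, or if $u\in C^\infty(\overline\Omega)$ satisfies (4.2).*

*Proof.* Both $I$ and $\operatorname{diag}A$ are diagonal, with positive entries $d_n$ that are independent of $h$ and repeat with period $2h$. On a half-open period cell $D$, inverse estimates give
$$h^2\sum_{x_n\in D}d_nv(x_n)^2=\varrho\|v\|_D^2+O(h\|v\|_D\|\nabla v\|_D),\qquad\varrho=\tfrac14\sum_{x_n\in D}d_n.$$
Boundary nodes can be included because $v$ vanishes there. Summing over the cells and using the Poincaré inequality proves the first assertion. The extra term $h^2v^TAv$ for the third solver equals $h^2\|v\|_E^2$.

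The eigenfunctions are $\sin m\pi x\,\sin n\pi y$, with eigenvalues $\pi^2(m^2+n^2)/\varrho$. Let $\hat u_{mn}$ be the sine coefficients of $u$. Under (4.2), let $d$ be the least possible value of $i+j$. For $m,n\in[M,2M]$, integration by parts gives
$$\hat u_{mn}=\sum_{i+j=d}c_{ij}\,m^{-2i-1}n^{-2j-1}+O(M^{-2d-4}).$$
Up to a nonzero factor, $c_{ij}$ is a signed sum of the four corner values of $\partial_x^{2i}\partial_y^{2j}u$. The signs depend only on the parities of $m$ and $n$, and they form an invertible $4\times4$ matrix.

For some parity class, the leading sum is therefore a nonzero homogeneous function of $(m,n)$. It is bounded away from zero on a subsquare of $[1,2]^2$. Hence $|\hat u_{mn}|\ge cM^{-2d-2}$ for at least $cM^2$ pairs. For $f=1$ the same holds with $d=1$, since $\hat u_{mn}=16/(\pi^4mn(m^2+n^2))$ for odd $m,n$.

By the divisor bound, an integer of size $O(M^2)$ has $O(M^{1/4})$ representations as a sum of two squares. These pairs thus give at least $cM^{7/4}$ distinct eigenvalues, at mutual distances at least $\pi^2/\varrho$. Taking $M=c\sqrt\Lambda$ proves Assumption 3.4 with $\alpha=3/4$. ∎

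### 4.1. Test problem 1: smooth solutions

**Theorem 4.2.** *Let $u\in C^\infty(\overline\Omega)$ with $u\notin\mathbb Q_N$, and use the meshes and solvers above.*

1. *If $N$ is even, $\theta=0$ and $\tau<\tau_0$, then $Q_h\le C$ for small $h$.*
2. *If $N$ is odd or $\theta>0$, and (4.2) holds, then for every $\tau\in(0,1)$ there is $q$ such that $Q_h\ge h^{-1/2}|\log h|^{-q}$ for small $h$.*

*Proof.* By Lemma A.3, $\|u-u_h\|_E\simeq h^N$. In the first case that lemma gives $\eta_*\le Ch^{N+1}$. By (2.1) and (2.4),
$$\|u_h-u_h^{k^*}\|_E\le Ch^{-1}\|r_{k^*}\|\le Ch^{-1}\eta_*\le Ch^N.$$
In the second case Lemma A.3 gives $\eta_*\simeq h^N$. Lemma 4.1 and Theorem 3.6 finish the proof. ∎

The proof of the first part applies to every iterative method. By Lemma A.2, it covers the tolerance $\tau=1/20$ and the degrees $N=4,6,8$ used in [9].

The theorem applies, after rescaling, to the first test solution of [9], namely $(1-x^2)^2(1-y^2)^2e^{x+y}$, taken on the square $(-1,1)^2$ on whose boundary it vanishes. It satisfies (4.2) with $i=j=1$.

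### 4.2. Test problem 2: constant load

The weak corner singularities caused by a constant load already remove the advantage of even degree.

**Theorem 4.3.** *Let $f=1$ and $\theta=0$, and use the solvers (4.1). For every $N\ge1$, $\tau\in(0,1)$ and $\varepsilon>0$, we have $Q_h\ge h^{-1/2+\varepsilon}$ for small $h$.*

*Proof.* For $N=1$ the elementwise Laplacian vanishes on $V_h$. Hence $R(u_h)=b$ and $\eta_*=2\|b\|\simeq h$, while $\|u-u_h\|_E\le Ch$.

For $N\ge2$, Lemma A.5 gives $\eta_*\ge ch^2$. The corner singularities are of type $r^2\log r$, so $u\in H^t(\Omega)$ for every $t<3$ [8]. Thus $\|u-u_h\|_E\le Ch^{2-\varepsilon/2}$. In both cases apply Lemma 4.1 and Theorem 3.6. ∎

### 4.3. Summary of the results

In the table, smooth solutions satisfy (4.2) and do not belong to $\mathbb Q_N$.

| Problem | Mesh | Degree | Limiting indicator $\eta_*$ | Quality ratio |
|---|---|---|---|---|
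| smooth | uniform | even | $O(h^{N+1})$ | bounded if $\tau<\tau_0$ |
| smooth | uniform | odd | $\simeq h^N$ | $\ge h^{-1/2+o(1)}$ |
| smooth | alternating | any | $\simeq h^N$ | $\ge h^{-1/2+o(1)}$ |
| $f=1$ | uniform | any | $\ge ch^{\min(N,2)}$ | $\ge h^{-1/2+o(1)}$ |

## 5. Conclusion

For the problems and solvers of Section 4, the criterion (2.2) keeps the optimal order only when the jumps are superconvergent. Otherwise it loses at least half an order, however small the fixed tolerance. The quantity $(\mu S_k)^{-1/2}$ in (3.2), which needs only a lower eigenvalue bound $\mu\simeq h^2$ and a scalar recurrence, follows the algebraic error up to logarithms.

Some questions remain. The solvers in Theorem 3.7 are constructed for that purpose. For the solvers (4.1) in the second part of Theorem 4.2, with $\tau<\tau_0$, we have shown only that the loss lies between half an order and one order. Assumption 3.3 excludes multigrid and deflation, so our lower bounds do not apply to the experiments of [9] that use them. We have also not treated rounding errors or the limit $N\to\infty$.

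## Appendix A. Supporting lemmas on the jump vector

### A.1. Bounds by the residual

**Lemma A.1.** *In the setting of Section 2, $\|F(v)\|\le C_0\|Av\|$ for all $v\in V_h$, with $C_0$ independent of $h$.*

*Proof.* Define $g\in V_h$ by $(g,\phi)=a(v,\phi)$ for $\phi\in V_h$. Then $h\|g\|_{L^2}\le C\|Av\|$. Let $z\in H_0^1(\Omega)$ solve $-\Delta z=g$. By convexity, $\|z\|_{H^2}\le C\|g\|_{L^2}$ [8], and $v$ is the Galerkin projection of $z$. Trace, inverse and interpolation estimates give
$$\|F(v)\|^2\le C\sum_\ell h\|[\partial_{\mathbf n}(v-z)]\|_\ell^2\le C\Big(\|v-z\|_E^2+h^2\sum_K|v-z|_{H^2(K)}^2\Big)\le Ch^2\|z\|_{H^2}^2.\qquad∎$$

On a uniform square mesh, $A$ and $F$ are unchanged if we scale the elements to side 2. Let $\mathsf K$ and $\mathsf M$ be the resulting one-dimensional stiffness and mass matrices. Let $\mathsf J$ return the jumps $v'(x^-)-v'(x^+)$ at the interior vertices, and let $\mathsf Z$ extend vertex vectors by zero to all nodes. Then
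$$A=\mathsf K\otimes\mathsf M+\mathsf M\otimes\mathsf K,\qquad -F(v)=(\mathsf{ZJ}\otimes\mathsf M+\mathsf M\otimes\mathsf{ZJ})v. \tag{A.1}$$
We write $L_j$ for the Legendre polynomials.

**Lemma A.2.** *Let $N\ge2$, and let $\tilde w_0,\dots,\tilde w_N$ be the GLL weights on $[-1,1]$ with the two end weights doubled. On the uniform meshes of Section 4 one can take*
$$C_0=2\Big(\frac{\max_i\tilde w_i}{2N-1}\Big)^{1/2}m_N,\qquad m_N=\max_i\frac1{\tilde w_i}+\frac1N\sum_i\frac1{\tilde w_i}.$$
*For $N=2,4,6,8$ this is at most $4.5$, $5.6$, $6.9$, $8.2$, respectively, so that $\tau_0>1/18$.*

*Proof.* In one dimension let $\mathsf Mg=\mathsf Kv$, and let $-z''=g$ with zero boundary values. Then $v'$ is the elementwise $L^2$ projection of $z'$ onto degree $N-1$. On an element where $g=\sum g_jL_j$,
$$v'-z'=\alpha L_N+\beta L_{N+1},\qquad\alpha=\frac{g_{N-1}}{2N-1},\quad\beta=\frac{g_N}{2N+1}.$$
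Since $z'$ is continuous, summing over the elements gives
$$\|\mathsf Jv\|^2\le4\sum(\alpha^2+\beta^2)\le\frac{2}{2N-1}\|g\|_{L^2}^2=\frac2{2N-1}v^T\mathsf{KM}^{-1}\mathsf Kv.$$
We also have
$$A(\mathsf M\otimes\mathsf M)^{-1}A=\mathsf{KM}^{-1}\mathsf K\otimes\mathsf M+2\,\mathsf K\otimes\mathsf K+\mathsf M\otimes\mathsf{KM}^{-1}\mathsf K.$$
Together with (A.1), this yields
$$\|F(v)\|^2\le\frac{4\lambda_{\max}(\mathsf M)}{(2N-1)\lambda_{\min}(\mathsf M)^2}\|Av\|^2.$$

Let $W=\operatorname{diag}(w_i)$ contain the GLL weights, and let $\mathbf L$ contain the nodal values of $L_N$. Then $\mathbf L_i^2=2/(N(N+1)w_i)$, and the element mass matrix satisfies [16]
$$\widehat{\mathsf M}^{-1}=W^{-1}+\tfrac{N+1}2\mathbf L\mathbf L^T.$$
With $D=\operatorname{diag}(\frac12,1,\dots,1,\frac12)$, this implies $\|D^{1/2}\widehat{\mathsf M}^{-1}D^{1/2}\|\le m_N$. Thus $D/m_N\le\widehat{\mathsf M}\le W$. Assembly gives $m_N^{-1}I\le\mathsf M\le(\max_i\tilde w_i)I$. ∎

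### A.2. Smooth solutions

**Lemma A.3.** *On the meshes of Section 4, let $u\in C^\infty(\overline\Omega)\setminus\mathbb Q_N$. For small $h$, $\|u-u_h\|_E\simeq h^N$. If $N$ is even and $\theta=0$, then $\eta_*\le Ch^{N+1}$. Otherwise $\eta_*\simeq h^N$.*

*Proof.* We use the tensor product projection of [7]. Let $\Pi_x$ be the one-dimensional projection that preserves vertex values and replaces $\partial_xv$ by its elementwise $L^2$ projection onto degree $N-1$. Define $\Pi_y$ likewise, and put $w=\Pi_x\Pi_yu\in V_h$. For $v\in V_h$,
$$a(u-w,v)=((I-\Pi_y)\partial_xu,\partial_xv)+((I-\Pi_x)\partial_yu,\partial_yv).$$
Hence $\|u_h-w\|_E\le Ch^{N+1}$. By Lemma A.1 and (2.1), $\|F(u_h)-F(w)\|\le Ch^{N+1}$.

On an element of width $h_x$ with reference coordinate $\xi$, Taylor expansion gives, uniformly,
$$\partial_x(u-w)=c_Nh_x^NL_N(\xi)\,\partial_x^{N+1}u+O(h^{N+1}),\qquad c_N=\frac{N!}{(2N)!}.$$
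The same holds in $y$. Since $u\notin\mathbb Q_N$, at least one of $\partial_x^{N+1}u$ and $\partial_y^{N+1}u$ is bounded away from zero on some subsquare. This proves $\|u-u_h\|_E\simeq h^N$.

As $L_N(\pm1)=(\pm1)^N$, on every interior vertical edge
$$[\partial_{\mathbf n}w]=\pm c_N\chi h^N\partial_x^{N+1}u+O(h^{N+1}),\qquad\chi=(1+\theta)^N-(-1)^N(1-\theta)^N.$$
The sign is constant on each edge, and horizontal edges are analogous. Now $\chi=0$ exactly when $N$ is even and $\theta=0$. In that case the $O(h^{-2})$ entries of $F(w)$ are $O(h^{N+2})$, so $\|F(w)\|\le Ch^{N+1}$.

If $\chi\ne0$, the entries are $O(h^{N+1})$. For $N\ge2$, the basis function of a node interior to an edge vanishes on all other edges. Its integral over its own edge is at least $ch$, because the GLL weights are positive. So at least $ch^{-2}$ entries have modulus at least $ch^{N+1}$, and $\eta_*\simeq h^N$. For $N=1$, we have $\eta_*=2\|b\|\simeq h$ because $f\ne0$. ∎

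In particular, $\eta_{\rm RF}(u_h)$ is not bounded below, uniformly in $h$, by the standard residual estimator. The comparison of the two in [9, Appendix A] therefore fails in that direction. We do not use it.

### A.3. Constant load

We use the uniform mesh, scaled as in (A.1), with $N\ge2$. On $[-1,1]$, call a polynomial of degree at most $N$ a *bubble* if it vanishes at both ends. The polynomials of degree at most $N$ orthogonal to all bubbles are spanned by $L_N'$ and $L_{N+1}'$.

The first lemma shows that jumps in the two directions cannot cancel in $F$.

**Lemma A.4.** *For all $v\in V_h$, $\|(\mathsf J\otimes\mathsf M)v\|\le C\|F(v)\|$.*

*Proof.* For a vector $t$ of interior vertex values, let $\psi_t$ be the one-dimensional finite element function with these values that is orthogonal to all bubbles. Then $\mathsf M\psi_t=\mathsf Z\Sigma t$ and $\mathsf J\psi_t=\Gamma t$ for two matrices $\Sigma$ and $\Gamma$.

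Here $\Sigma$ is the Gram matrix of $t\mapsto\psi_t$. The matrix $\Gamma$ is assembled from $2\times2$ matrices with eigenvectors $(1,\pm1)$ and eigenvalues $L_n''(1)/L_n'(1)>0$, $n=N,N+1$. Both matrices are thus symmetric with spectra in $[c,C]$, and $\mathsf{JM}^{-1}\mathsf Z=\Gamma\Sigma^{-1}$.

Put $F_x=(\mathsf J\otimes\mathsf M)v$ and $F_y=(\mathsf M\otimes\mathsf J)v$. Let $d$ consist of the entries of $F_x$ at mesh vertices. By (A.1),
$$F_x=(I\otimes\mathsf Z)d+O(\|F(v)\|),\qquad F_y=-(\mathsf Z\otimes I)d+O(\|F(v)\|).$$
Insert these into the identity $(I\otimes\mathsf{JM}^{-1})F_x=(\mathsf{JM}^{-1}\otimes I)F_y$. The result is
$$(\Sigma\otimes\Gamma+\Gamma\otimes\Sigma)(\Sigma\otimes\Sigma)^{-1}d=O(\|F(v)\|).$$
The matrix on the left has a uniformly bounded inverse. Hence $\|d\|\le C\|F(v)\|$, and the lemma follows. ∎

**Lemma A.5.** *For $f=1$, $\theta=0$ and $N\ge2$, we have $\eta_*\ge ch^2$ for small $h$.*

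*Proof.* Let $U$ be the Galerkin solution of $-\Delta U=1$ on the scaled square $(0,2/h)^2$. Then $\eta_*=\frac12h^2\|F(U)\|$.

Let $(\lambda_n,\psi_n)$ be the $L^2$-orthonormal eigenpairs of $\mathsf K\psi=\lambda\mathsf M\psi$, and put $c_n=\int\psi_n$. Let $z_\lambda$ be the one-dimensional Galerkin solution of $-z''+\lambda z=1$ with zero boundary values. Then $U=\sum_nc_nz_{\lambda_n}\otimes\psi_n$, and Lemma A.4 gives
$$\|F(U)\|^2\ge c\sum_nc_n^2\|\mathsf Jz_{\lambda_n}\|^2. \tag{A.2}$$
We bound this sum below by using the eigenvalues in a fixed interval.

*Step 1: the interval.* Minimizing over the one-dimensional finite element space, define
$$\Phi(\lambda)=\min_v\big(\|1-v\|_{L^2}^2+\lambda^{-1}\|v'\|_{L^2}^2\big)=\min_v\|1-v\|_{L^2}^2+\sum_n\frac{c_n^2\lambda_n}{\lambda_n+\lambda}.$$
For $16h^2\le\lambda\le1$ we have $\Phi(\lambda)\simeq\lambda^{-1/2}$, uniformly in $\lambda$. Linear ramps of width $2\lceil\lambda^{-1/2}\rceil$ give the upper bound. The minimum over $H_0^1$, which is $2\lambda^{-1/2}\tanh(\sqrt\lambda/h)$, gives the lower bound.

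The minimizer is $\lambda z_\lambda$. Thus $y=1-\lambda z_\lambda$ satisfies $y(0)=1$ and $\|y'\|_{L^2}^2\le C\sqrt\lambda$. Fix $\lambda_+\le1$ so small that $y(2)\ge1/2$ whenever $16h^2\le\lambda\le\lambda_+$.

For $\lambda_-<t<\lambda_+$, termwise comparison gives
$$\sum_{\lambda_-\le\lambda_n\le\lambda_+}c_n^2\ge\Phi(t)-2\Phi(\lambda_+)-\frac{2\lambda_-}{t}\Phi(\lambda_-).$$
Choose first $t$ and then $\lambda_-$ small, independently of $h$. The right side is then at least 1 for small $h$.

*Step 2: the jump.* Let $\lambda\in[\lambda_-,\lambda_+]$. On each element, $-y''+\lambda y$ is orthogonal to the bubbles. So $y$ is a combination of
$$Y_n=\sum_{j\ge0}\lambda^{-j-1}L_n^{(2j+1)},\qquad n=N,N+1.$$
Parametrize the two elements at the vertex $x=2$ so that this vertex corresponds to $\xi=1$ in both. Write the sum of the two restrictions of $y$ as $\alpha Y_N+\beta Y_{N+1}$. The jump of $y'$ at the vertex is
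$$\kappa=\alpha Y_N'(1)+\beta Y_{N+1}'(1).$$
Testing the Galerkin equation for $y$ with the piecewise linear hat function gives $\kappa+\alpha+\beta=0$.

Each $L_n^{(i)}(1)$ is nondecreasing in $n$, and $L_{N+1}''(1)>L_N''(1)$. Hence $Y_{N+1}'(1)-Y_N'(1)\ge c$, and the two equations imply $|\alpha|+|\beta|\le C|\kappa|$. Therefore
$$1\le2y(2)=\alpha Y_N(1)+\beta Y_{N+1}(1)\le C|\kappa|.$$
This shows $\|\mathsf Jz_\lambda\|\ge c$ on $[\lambda_-,\lambda_+]$. By (A.2) and Step 1, $\|F(U)\|\ge c$. ∎
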